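# A short proof of the corrected free-lunch theorem in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mynbaev, Nadarajah, Withers and Aipenova (2014) stated that multiplying a bounded kernel with all moments by a suitable polynomial makes the leading bias constant arbitrarily small, while the variance and the higher-order terms stay under control. Their proof tacitly assumes that the density equals its Taylor series, and we show that the theorem as printed is false. With that assumption made explicit and their other hypotheses kept, we prove the full conclusion from a finite Taylor formula and a one-line inequality for densities. If the smooth density is bounded or the kernel is rapidly decreasing, the proof needs neither analyticity nor their growth condition.

*Keywords:* density estimation, bias, higher order kernel, analytic density

*2020 MSC:* 62G07, 62G20

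## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R$, and let $K$ be a kernel, that is, an integrable function with integral one. At a fixed point $x$ we estimate $f$ by

$$f_h(x,K)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad h>0.\tag{1}$$

Write $\alpha_j(K)=\int t^jK(t)\,dt$, $\beta_j(K)=\int|t^jK(t)|\,dt$ and $c_j=f^{(j)}(x)/j!$. The kernel has order $q$ if $\alpha_q(K)$ is the first nonzero number among $\alpha_1(K),\alpha_2(K),\dots$

The main result of [Mynbaev et al., 2014], cited below as MNWA, is their Theorem 2, which they call the free-lunch effect. It gives kernels of order $q$ with leading bias term $c_q(-h)^qb_q$, where $b_q$ may be sent to zero without inflating the variance or the terms of higher order. Our purpose is to prove this theorem more simply.

The statement needs one correction. MNWA assume that $f$ is infinitely differentiable and impose a growth condition under which its Taylor series converges. In their Lemma 1 they infer that

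$$f(x+u)=\sum_{j=0}^\infty c_ju^j\qquad\text{for all }u\in\mathbb R,\tag{2}$$

and the rest of their argument depends on this identity. But a convergent Taylor series need not converge to $f$, and Example 1 below shows that the printed theorem is false. We therefore list (2) as a hypothesis. This excludes no case in which the original argument is valid. We also give two alternatives to (2) that admit non-analytic densities.

Section 2 states the results and compares the proof with earlier ones. Section 3 gives two examples, and Section 4 contains the proofs.

## 2. Main results

Polynomial multiples of a kernel were used to raise its order in [Deheuvels, 1977, Wand & Schucany, 1990, Withers & Nadarajah, 2013]. The idea of prescribing the $q$th moment as well belongs to MNWA, as does the moment calculation in Step 1 of our proof of Theorem 2. The affine dependence of the kernel on that moment is exploited for $L_1$ error in [Mynbaev & Martins-Filho, 2017].

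MNWA derive their Theorem 2 from infinite expansions. This takes a Hölder inequality between moments, termwise integration of series, a transfer of the growth condition to the new kernel, and a Gram matrix argument. We use none of these steps for that theorem.

Finite Taylor expansions are of course the standard tool for the bias. The versions known to us control the remainder by a global condition on a derivative of $f$ [Tsybakov, 2009, Section 1.2] or by pointwise decay of $K$ [Skorski, 2019], the latter device going back at least to [Parzen, 1962]. The hypotheses of MNWA supply neither, even together with (2); see Example 2.

What makes a short proof possible is to estimate $f^2$ instead of $f$. Because $\int f=1$, the square of $f$ grows no faster than the local maximum of $|f'|$. Any polynomial weight $w$ is then removed by $wf\le w^2+f^2$. The bound for $f^2$ (Lemma 1) is the familiar first step in one-dimensional Gagliardo–Nirenberg inequalities, and we claim only this use of it.

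Theorems 1–3 are numbered like their counterparts in MNWA. The first is included for completeness and is not used to prove the others. In it, $f_h^{(l)}$ is the $l$th derivative of (1) in $x$.

**Theorem 1.** *Assume (2). Let $K$ be $l$ times continuously differentiable, $l\ge0$, let $K$ and $K^{(l)}$ have finite absolute moments of all orders, and let $K^{(l)}$ be bounded. Suppose that*

$$\big|c_j\,\beta_{j+1}(K^{(l)})\big|^{1/j}\to0,\qquad j\to\infty.\tag{3}$$

*Put $M=(K^{(l)})^2$. Then for every $h>0$, with both series absolutely convergent,*

$$Ef_h^{(l)}(x,K)=\sum_{i=0}^\infty\frac{f^{(i+l)}(x)}{i!}(-h)^i\alpha_i(K),\tag{4}$$

$$nh^{2l+1}\operatorname{var}f_h^{(l)}(x,K)=\sum_{i=0}^\infty c_i(-h)^i\alpha_i(M)-h\big[h^lEf_h^{(l)}(x,K)\big]^2.\tag{5}$$

For $K$ of order $q$ the bias is therefore $f^{(q+l)}(x)(-h)^q\alpha_q(K)/q!+O(h^{q+1})$, and the variance is $\{f(x)\alpha_0(M)+O(h)\}/(nh^{2l+1})$. The asymptotic integrated squared error is defined by integrating the squared leading bias term and the leading variance term over $x$. If $f^{(q+l)}\in L_2$, differentiation in $h$ shows that it is least when

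$$h^{2q+2l+1}=\frac{(2l+1)\,(q!)^2\,\alpha_0(M)}{2qn\,\alpha_q(K)^2\int (f^{(q+l)})^2}.$$

We turn to the main theorem. Fix $q\ge1$ and introduce the symmetric matrices

$$\mathbf A=\big(\alpha_{i+j}(K)\big)_{i,j=0}^q,\qquad \mathbf B=\big(\alpha_{i+j}(K^2)\big)_{i,j=0}^q.$$

When $\det\mathbf A\ne0$, take $\boldsymbol b=(b_0,\dots,b_q)'=(1,0,\dots,0,b_q)'$ with $b_q$ real, and put

$$\boldsymbol a=\mathbf A^{-1}\boldsymbol b,\qquad \mathbf C=\mathbf A^{-1}\mathbf B\mathbf A^{-1},\qquad L(t)=K(t)\sum_{i=0}^qa_it^i.$$

The function $L$ is denoted $T_{\boldsymbol a}K$ in MNWA.

**Theorem 2.** *Let $f$ be infinitely differentiable, let $K$ be bounded with finite absolute moments of all orders, and let $\det\mathbf A\neq0$. Assume one of the following:*

*(a) identity (2) holds and*

$$\big|c_j\,\beta_{q+j+1}(K)\big|^{1/j}\to0,\qquad j\to\infty;\tag{6}$$

*(b) $f$ is bounded;*

*(c) $t^mK(t)$ is bounded for every integer $m\ge0$.*

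*Then $\boldsymbol b'\mathbf C\boldsymbol b>0$ and*

$$Ef_h(x,L)-f(x)=\frac{f^{(q)}(x)}{q!}(-h)^qb_q+O(h^{q+1}),\tag{7}$$

$$\operatorname{var}f_h(x,L)=\frac1{nh}\big\{f(x)\,\boldsymbol b'\mathbf C\boldsymbol b+O(h)\big\}.\tag{8}$$

*More precisely, for every integer $N\ge1$,*

$$Ef_h(x,L)=\sum_{j<N}c_j(-h)^j\alpha_j(L)+O(h^N),\tag{9}$$

$$nh\operatorname{var}f_h(x,L)=\sum_{j<N}c_j(-h)^j\alpha_j(L^2)-h\,[Ef_h(x,L)]^2+O(h^N).\tag{10}$$

*Here $\alpha_j(L)$ and $\alpha_j(L^2)$ are polynomials in $b_q$ of degree at most one and two, respectively. Every $O$-term is uniform in $n$, in $0<h\le1$ and in $b_q$ from any bounded set. In particular, each higher-order coefficient and each remainder constant stays bounded as $b_q\to0$.*

**Remark 1.** Case (a) is Theorem 2 of MNWA with (2) made explicit, and (6) is their condition (9). Their requirements that $K$ be continuous and $b_q>0$ are not needed.

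**Remark 2.** The correction amounts to reading "real analytic on $\mathbb R$" for "infinitely differentiable". Indeed, $\beta_j(K)\ge\delta^j\int_{|t|>\delta}|K|$, and the last integral is positive for small $\delta>0$. So (6) gives the Taylor series an infinite radius of convergence, and for real analytic $f$ the identity theorem gives (2).

The proof also covers finite smoothness. MNWA state the next result without proof, assuming that both $f'$ and $f^{(q+1)}$ are bounded.

**Theorem 3.** *Let $f$ be $q+1$ times continuously differentiable, with $f$ or $f'$ bounded. Let $K$ be square integrable, $\beta_{2q+1}(K)+\beta_{2q+1}(K^2)<\infty$ and $\det\mathbf A\ne0$. Then (7) and (8) hold with the same uniformity.*

## 3. Examples

Both examples use nonnegative kernels. For these $\det\mathbf A\ne0$, because $\boldsymbol v'\mathbf A\boldsymbol v=\int(\sum v_it^i)^2K(t)\,dt>0$ when $\boldsymbol v\ne0$.

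Kernels made of narrow spikes were used in [Skorski, 2019] to show that finitely many moments do not control the worst-case bias over a class of densities. Our first example is of the same kind, but the density is fixed and all moments of the kernel are finite.

**Example 1 (the printed theorem fails).** Let $\psi$ be an infinitely differentiable density supported in $[-1,1]$. Put

$$\psi_k(t)=\psi\big(2^k(t-k^3)\big),\qquad K=\sum_{k\ge1}\psi_k,\qquad f(u)=\frac6{\pi^2}\sum_{k\ge1}2^k\psi_k(-k^2u).$$

The $\psi_k$ have disjoint supports and integrals $2^{-k}$. Hence $K$ is a bounded smooth kernel with $\beta_j(K)\le\sum_k2^{-k}(k^3+1)^j<\infty$.

The function $2^k\psi_k(-k^2u)$ has integral $k^{-2}$ and vanishes unless $|u+k|\le1/2$. Hence $f$ is an infinitely differentiable density that vanishes on $(-1/2,\infty)$. At $x=0$ all $c_j$ are zero and (6) holds. Thus every hypothesis printed in Theorem 2 of MNWA is satisfied, for any $q$ and any $b_q>0$.

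Write $L=pK$. The polynomial $p$ is not zero, so there are a sign $\sigma=\pm1$ and $\delta>0$ with $\sigma p(t)\ge\delta$ for all large positive $t$. Take $h=k^{-2}$. Then $f(-ht)=0$ for $t<k^2/2$, and $f(-ht)\ge6\pi^{-2}2^k\psi_k(t)$ for all $t$. For large $k$ it follows that

$$\sigma Ef_h(0,L)=\int\sigma p(t)K(t)f(-ht)\,dt\ge\frac{6\delta}{\pi^2}\,2^k\int\psi_k^2=\frac{6\delta}{\pi^2}\int\psi^2>0,$$

where the left side may be $+\infty$. Since $f(0)=0$, the bias does not tend to zero, and (7) fails. The same calculation with $p=1$ shows that (2) cannot be dropped from Theorem 1.

**Example 2 (case (a) is not contained in (b) or (c)).** Let $f(u)$ be the density proportional to $\sum_{k\ge1}k\exp\{-k^6(u-k)^2\}$. The series converges locally uniformly in the complex plane, so (2) holds. The values $f(k)$ are unbounded. Put $G(r)=\sum_j|c_j|r^j$.

Let $K$ be proportional to a sum of disjoint nonnegative continuous bumps of height one, peaking at the positive integers. Choose them so narrow that $\int e^{|t|}(1+G(t^2))K(t)\,dt<\infty$. Then all moments are finite, and for every $R>0$

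$$\sum_j|c_j|R^j\beta_{q+j+1}(K)=\int|t|^{q+1}G(R|t|)K(t)\,dt<\infty.$$

This gives (6). So (a) holds, while (b) and (c) fail.

Here $L=pK$ is unbounded unless $p$ is constant. MNWA obtain the variance formula by applying their Theorem 1 to $L$, although that theorem requires a bounded kernel. The proof below covers this case too.

## 4. Proofs

The letter $C$ denotes constants that may change from line to line. The proof of Theorem 2 uses only the following lemma.

**Lemma 1.** *If $f$ is a continuously differentiable density and $|u|\le r$, then*

$$f(x+u)^2\le f(x)^2+2\max_{|v|\le r}|f'(x+v)|.$$

*Proof.* We have $f(x+u)^2-f(x)^2=2\int_x^{x+u}ff'$, where $f\ge0$ and $\int f=1$. □

*Proof of Theorem 1.* Let $H$ be $K^{(l)}$ or $M$. In both cases $|H|\le C|K^{(l)}|$, so $\beta_j(H)\le C\{\beta_0(K^{(l)})+\beta_{j+1}(K^{(l)})\}$ with $C$ independent of $j$. By (2), (3) and the root test, $\sum_j|c_j|h^j\beta_j(H)<\infty$ for every $h>0$. Fubini's theorem gives

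$$S(H):=\int H(t)f(x-ht)\,dt=\sum_{j=0}^\infty c_j(-h)^j\alpha_j(H).\tag{11}$$

The estimator $f_h^{(l)}(x,K)$ has mean $h^{-l}S(K^{(l)})$ and variance $\{S(M)-hS(K^{(l)})^2\}/(nh^{2l+1})$. This proves (5).

Let $\chi$ be smooth, compactly supported and equal to one near zero. Integration by parts gives

$$\int K^{(l)}(t)\,t^j\chi(t/R)\,dt=(-1)^l\int K(t)\,\big(t^j\chi(t/R)\big)^{(l)}\,dt.$$

For fixed $j$ and all $R\ge1$, the last derivative is at most $C(1+|t|)^j$ in absolute value. Let $R\to\infty$. By dominated convergence, $\alpha_j(K^{(l)})$ equals zero for $j<l$ and $(-1)^l\frac{j!}{(j-l)!}\alpha_{j-l}(K)$ for $j\ge l$. Substitution in (11) proves (4). □

*Proof of Theorem 2.* Let $0<h\le1$ and let $b_q$ range over a bounded set. No constant below depends on $n$, $h$ or $b_q$.

**Step 1. Moments.** Expanding the polynomial in $L$ gives

$$\alpha_j(L)=(\mathbf A\boldsymbol a)_j=b_j\quad(0\le j\le q),\qquad \int L^2=\boldsymbol a'\mathbf B\boldsymbol a=\boldsymbol b'\mathbf C\boldsymbol b.$$

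The last number is positive because $\int L=1$. Since $\boldsymbol a$ is affine in $b_q$, the moments of $L$ and $L^2$ are polynomials in $b_q$ of the stated degrees, and

$$|L(t)|\le C(1+|t|)^q|K(t)|.\tag{12}$$

Now (7) is (9) with $N=q+1$, and (8) follows from (7) and (10) with $N=1$. It remains to prove (9) and (10).

**Step 2. Taylor's formula.** For every real $u$,

$$\Big|f(x+u)-\sum_{j<N}c_ju^j\Big|\le C|u|^N\{1+f(x+u)\}.\tag{13}$$

For $|u|\le1$ this is Taylor's theorem, and for $|u|>1$ it is the triangle inequality. Put $u=-ht$, multiply by $|L(t)|^k$ with $k=1$ or $2$, and integrate. Writing $I_k=\int L(t)^kf(x-ht)\,dt$ and using (12), we get

$$\Big|I_k-\sum_{j<N}c_j(-h)^j\alpha_j(L^k)\Big|\le Ch^N\int(1+|t|)^{N+kq}|K(t)|^k\{1+f(x-ht)\}\,dt.\tag{14}$$

Suppose the integral on the right is bounded in $h$. Then $I_1$ and $I_2$ converge absolutely, and (1) gives $Ef_h(x,L)=I_1$ and $nh\operatorname{var}f_h(x,L)=I_2-hI_1^2$. So (14) yields (9) and (10).

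**Step 3. The integral is bounded.** Put $w(t)=(1+|t|)^{N+2q}$. As $K$ is bounded and has all moments, it suffices to bound

$$J(h)=\int w(t)|K(t)|f(x-ht)\,dt.$$

In case (a), differentiating (2) and applying Lemma 1 with $r=|t|$ gives

$$f(x-ht)^2\le f(x)^2+2\sum_{j\ge1}j|c_j||t|^{j-1}.$$

Since $wf\le w^2+f^2$ and $|t|^{j-1}\le1+|t|^{q+j+1}$,

$$J(h)\le\int\{w(t)^2+f(x)^2\}|K(t)|\,dt+2\sum_{j\ge1}j|c_j|\{\beta_0(K)+\beta_{q+j+1}(K)\}.$$

The right side does not depend on $h$. It is finite by (2), (6) and the root test.

In case (b), $J(h)\le\sup f\cdot\int w|K|$.

In case (c), the region $|t|\le1/h$ contributes at most $\max_{|u|\le1}f(x+u)\int w|K|$. Outside it we have $w(t)|K(t)|\le C/|t|\le Ch$, while $\int f(x-ht)\,dt=1/h$. □

*Proof of Theorem 3.* If $f'$ is bounded, so is $f$, by Lemma 1. To obtain (7) and (8), Steps 1 and 2 are needed only for $(k,N)=(1,q+1)$ and $(k,N)=(2,1)$. These cases use at most $q+1$ continuous derivatives of $f$, and in both $N+kq=2q+1$. The integral in (14) is therefore at most

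$$(1+\sup f)\int(1+|t|)^{2q+1}\{|K(t)|+K(t)^2\}\,dt,$$

which is finite by assumption. □
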